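# Summable Rates of Approximation and Chaining of Convex Hulls in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a Banach space of type $q$, $1<q\le2$, for instance a space with modulus of smoothness $\rho(u)\le\gamma u^q$, and let $1/p+1/q=1$. We prove that the elements $f$ of the convex hull of a dictionary with $N$ elements have binary descriptions whose first $k$ digits determine approximants $G_k$ with $\sum_k\|f-G_k\|^p\le C\ln N$. Greedy approximation gives this bound for $\sup_k k\|f-G_k\|^p$. More generally, $\gamma_{p,p}(\operatorname{conv}T)\le C\gamma_{p,1}(T)$ for every finite $T\subset X$, where $\gamma_{\alpha,\beta}$ are Talagrand's chaining functionals. No smaller second index on the left works for all spaces with smoothness of power type $q$. In the Schatten class $S_q$, $1<q<2$, we lower this index to $1$, which is the inequality that Talagrand asked about. In $S_r$, $2<r<\infty$, the threshold for this index is $2r/(r+2)$; the endpoint is left open. As applications, we find the order of $\gamma_2$ for the convex hull of the trigonometric system in the uniform norm, and we remove a logarithm from the Krahmer–Mendelson–Rauhut bound for partial random circulant matrices.

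## 1. Introduction

A rate of approximation describes the worst element of a class separately at each level of accuracy. It does not tell whether one element can be the worst at many levels. This matters whenever errors from different levels are added, as they are in chaining. We study this question for convex hulls.

Let $X$ be a real Banach space; complex spaces are regarded as real. A finite dictionary is a symmetric set $\mathcal D$ of $N\ge2$ elements of norm one, and $\mathcal A_1(\mathcal D)$ is its convex hull. Throughout, $1<q\le2$ and $p:=q/(q-1)$. The space $X$ has type $q$ with constant $\tau$ if
$$\mathbb E\Big\|\sum_j\epsilon_jx_j\Big\|^q\le\tau^q\sum_j\|x_j\|^q$$
for all finite families $\{x_j\}$, where $\epsilon_j$ are independent random signs. A space whose modulus of smoothness satisfies $\rho(u)\le\gamma u^q$ is called $q$-smooth. Such a space has type $q$ ([LT], Section 1.e).

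Temlyakov [T1], following [DDGS], proved that greedy algorithms approximate $\mathcal A_1(\mathcal D)$ in a $q$-smooth space with error $O(m^{-1/p})$ after $m$ steps. Consider the algorithm of [T1], Section 4, with weakness parameters equal to $1$. From the second step on, its coefficients do not depend on $f$. The list of selected elements is therefore a binary description of $f$, and its first $k$ digits give an approximant $G_k$ with
$$\sup_k k\|f-G_k\|^p\le C\ln N.\tag{1.1}$$
The corresponding entropy bound in spaces of type $q$ is due to Maurey [P], and $\ln N$ can be refined to $\ln(2N/k)$ for $k\le N$ (see [C], [T2]). The refined bound is sharp for the standard basis of $\ell_q$ when $\ln N\le k\le N$ (see [S]). For that dictionary, every method of description thus has
$$\sum_k\sup_f\|f-G_k\|^p\ge c\ln^2N.$$
We prove that nevertheless, in every space of type $q$, there is a method with
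$$\sup_f\sum_k\|f-G_k\|^p\le C\ln N.\tag{1.2}$$
This is an existence theorem. We make no claim about the cost of computing $G_k$.

The natural language for (1.2) is that of chaining. An increasing sequence of partitions $\mathcal V_n$, $n\ge0$, of a set $K$ is admissible if $|\mathcal V_n|<2^{2^n}$. Let $V_n(f)$ be the cell containing $f$. For $\alpha\ge2$ and $\beta\ge1$ put
$$\gamma_{\alpha,\beta}(K):=\inf\sup_{f\in K}\Big(\sum_{n\ge0}\big(2^{n/\alpha}\operatorname{diam}V_n(f)\big)^\beta\Big)^{1/\beta},\qquad\gamma_\alpha:=\gamma_{\alpha,1},$$
with the infimum over admissible sequences. For $p=2$ and a Hilbert space, the majorizing measure theorem gives
$$\gamma_p(\operatorname{conv}T)\le C\gamma_p(T)\tag{1.3}$$
for all finite $T$. Talagrand ([Ta], Section 2.11) asked whether (1.3) holds in $q$-smooth spaces. Zhang and Zhao [ZZ] recently showed that it fails for $q=2$ in $L_r$, $2<r<\infty$, by a factor of at least $c(\ln|T|)^{1/4-1/(2r)}$.

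We show that a substitute for (1.3) holds in every space of type $q$:
$$\gamma_{p,p}(\operatorname{conv}T)\le C\gamma_p(T).\tag{1.4}$$
This is proved in Section 2. It implies (1.2). It also gives $\gamma_p(\mathcal A_1(\mathcal D))\le C\ln N$, whereas adding the entropy bounds gives $(\ln N)^{1+1/p}$.

In Section 3 we prove (1.3) itself in the Schatten class $S_q$, $1<q<2$. In Section 4 we show that the second index in (1.4) is the best possible for the class of $q$-smooth spaces, and we treat $S_r$, $r>2$. Section 5 contains two applications to the uniform norm.

We use the contraction principle of van Handel [H], together with his device of telescoping an interpolation functional. The new point in Section 2 is to take as the penalty a weighted entropy of the coefficients. Its Bregman divergence measures exactly the information in a Poisson version of Maurey's sample. In Section 3 we add a second, spectral, penalty.

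## 2. A summable rate in spaces of type $q$

This section is devoted to two theorems.

**Theorem 2.1.** *Let $X$ have type $q$, $1<q\le2$, with constant $\tau$. Then for every finite $T\subset X$*
$$\gamma_{p,p}(\operatorname{conv}T)\le C(q)\,\tau\,\gamma_p(T).$$

**Theorem 2.2.** *Let $X$ be as in Theorem 2.1 and let $\mathcal D$ be a dictionary with $N$ elements. Then*
$$\gamma_{p,\beta}(\mathcal A_1(\mathcal D))\le C(q)\,\tau\,(\ln N)^{1/\beta},\qquad1\le\beta\le p.$$
*Moreover, one can assign to each $f\in\mathcal A_1(\mathcal D)$ a binary sequence and approximants $G_k\in\mathcal A_1(\mathcal D)$, with $G_k$ determined by the first $k$ digits, such that*
$$\sum_{k\ge0}\|f-G_k\|^p\le C(q)\,\tau^p\ln N.$$

Let $e_n(A)$ be the infimum of the radii $r$ such that fewer than $2^{2^n}$ balls of radius $r$ cover $A$. All sets below are bounded and finite-dimensional, so their chaining functionals are finite. For such sets [H], Theorem 3.1, gives the following.

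**Contraction principle.** *There are $a=a(\alpha)\in(0,1]$ and $C(\alpha)$ with the following property. If functions $s_n\ge0$ on $K$ satisfy*
$$e_n(A)\le a\operatorname{diam}A+\sup_{f\in A}s_n(f)\qquad\text{for all }A\subset K,\ n\ge0,$$
*then*
$$\gamma_{\alpha,\beta}(K)\le C(\alpha)\sup_{f\in K}\Big(\sum_n(2^{n/\alpha}s_n(f))^\beta\Big)^{1/\beta}.$$

In particular,
$$\gamma_{\alpha,\beta}(K)\asymp\inf_{|\mathcal N_n|<2^{2^n}}\ \sup_{f\in K}\Big(\sum_n\big(2^{n/\alpha}\operatorname{dist}(f,\mathcal N_n)\big)^\beta\Big)^{1/\beta},\tag{2.1}$$
where the nets $\mathcal N_n$ may be taken either in $X$ or in $K$.

A *weighted system* is a finite family of elements $g_i\in X$ and numbers $w_i$ with
$$w_i\ge1,\qquad\sum_ie^{-w_i}\le1,\qquad\|g_i\|\le w_i^{-1/p}.\tag{2.2}$$
Note that $w_i^q\|g_i\|^q\le w_i$. The first lemma is a standard consequence of chaining (compare [Ta], Section 2.11).

**Lemma 2.1.** *For every finite $T$ there is a weighted system such that $\operatorname{conv}T$ lies in a translate of $4\gamma_p(T)\operatorname{conv}\{g_i\}$.*

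*Proof.* Take an admissible sequence whose sums are at most $2\gamma_p(T)$. Its cells are eventually singletons. Choose a point $z_V$ in each cell $V$.

For $V\in\mathcal V_n$, $n\ge1$, with parent $V'$, put $w_V:=2^{n+1}$. If $z_V\ne z_{V'}$, let $g_V$ be the positive multiple of $z_V-z_{V'}$ of norm $w_V^{-1/p}$. Add the element $0$ with weight $1$. Then (2.2) holds.

For $t\in T$, telescoping writes $t-z_T$ as a nonnegative combination of the $g_{V_n(t)}$. The sum of the coefficients is at most
$$\sum_{n\ge1}2^{(n+1)/p}\operatorname{diam}V_{n-1}(t)\le4\gamma_p(T).\qquad\square$$

Fix a weighted system. Let $\Delta$ be the simplex of probability vectors $\lambda=(\lambda_i)$, and put
$$u(\lambda):=\sum_i\lambda_ig_i,\qquad\Phi(\lambda):=\sum_i\frac{\lambda_i\ln\lambda_i-\lambda_i}{w_i}.$$
Since $x\ln x-x\ge-wx-e^{-w}$, we have $-2\le\Phi\le0$. For $\pi\in\Delta$ with positive coordinates set
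$$B(\lambda,\pi):=\Phi(\lambda)-\Phi(\pi)-\Phi'(\pi)(\lambda-\pi)=\sum_i\frac1{w_i}\Big(\lambda_i\ln\frac{\lambda_i}{\pi_i}-\lambda_i+\pi_i\Big).$$

For $\sigma>0$, let $\mathbb P_{\lambda,\sigma}$ be the law of a vector $\nu=(\nu_i)$ of independent Poisson variables with means $\lambda_i/(\sigma w_i)$. The relative entropy of $\mathbb P_{\lambda,\sigma}$ with respect to $\mathbb P_{\pi,\sigma}$ equals $B(\lambda,\pi)/\sigma$. The next lemma is a form of Fano's inequality.

**Lemma 2.2.** *Let $\Lambda\subset\Delta$, and let $U$ be an $X$-valued function of $\nu$. Suppose that for all $\lambda\in\Lambda$*
$$B(\lambda,\pi)\le2^n\sigma/5,\qquad\mathbb E_{\lambda,\sigma}\|U-u(\lambda)\|\le r.$$
*Then $e_n(u(\Lambda))\le16r$.*

*Proof.* Suppose that $M:=2^{2^n}$ points $u(\lambda^j)$, $\lambda^j\in\Lambda$, have mutual distances greater than $16r$. The events $E_j:=\{\|U-u(\lambda^j)\|\le8r\}$ are disjoint, and $\mathbb P_{\lambda^j,\sigma}(E_j)\ge7/8$. For some $j$ we have $\mathbb P_{\pi,\sigma}(E_j)\le1/M$.

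Relative entropy does not increase when we retain only the indicator of $E_j$. The binary entropy of a number in $[7/8,1]$ is less than $0.38$. Hence
$$2^n/5\ge\tfrac78\ln M-0.38\ge0.22\cdot2^n,$$
a contradiction. A maximal family of points with mutual distances greater than $16r$ thus has fewer than $M$ elements, and it provides the covering. $\square$

The following is a version of the three-point inequality for Bregman divergences (see [CT]).

**Lemma 2.3.** *Let $W,W'$ be finite convex functions on $\Delta$. If $\pi$ minimizes $\Phi+W$ and $\lambda$ minimizes $\Phi+W'$, then $\pi$ has positive coordinates and*
$$B(\lambda,\pi)\le(W-W')(\lambda)-(W-W')(\pi).$$

*Proof.* For $\mu\in\Delta$ and $0<\theta\le1$, minimality of $\pi$ and convexity of $W$ give
$$\theta^{-1}\big(\Phi(\pi+\theta(\mu-\pi))-\Phi(\pi)\big)\ge W(\pi)-W(\mu).$$
If $\pi$ had a zero coordinate, the left side would tend to $-\infty$ as $\theta\to0$ for any $\mu$ with positive coordinates. So $\pi$ has positive coordinates. Taking $\mu=\lambda$ and $\theta\to0$, we get
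$$B(\lambda,\pi)\le\Phi(\lambda)-\Phi(\pi)+W(\lambda)-W(\pi).$$
Finally, $\Phi(\lambda)-\Phi(\pi)\le W'(\pi)-W'(\lambda)$. $\square$

**Lemma 2.4.** *If $K$ is a bounded subset of a $d$-dimensional space and $1\le\beta\le\beta'$, then*
$$\gamma_{\alpha,\beta}(K)\le C(\alpha)(\ln2d)^{1/\beta-1/\beta'}\gamma_{\alpha,\beta'}(K).$$

*Proof.* Let $n_0:=\lceil\log_2d\rceil$, and take an admissible sequence that is nearly optimal for $\gamma_{\alpha,\beta'}$. For $n\le n_0$, form $\mathcal N_n$ by choosing a point in each cell of $\mathcal V_n$.

For $n>n_0$, the volume estimate covers each $V\in\mathcal V_{n_0}$ by at most $2^{2^{n-1}}$ balls of radius $3\cdot2^{-2^{n-1}/d}\operatorname{diam}V$. Let $\mathcal N_n$ consist of all their centers. Then
$$\sum_{n>n_0}2^{n/\alpha}\operatorname{dist}(f,\mathcal N_n)\le C2^{n_0/\alpha}\operatorname{diam}V_{n_0}(f).$$
Apply Hölder's inequality to the terms with $n\le n_0$, and use (2.1). $\square$

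*Proof of Theorem 2.1.* By Lemma 2.1 it suffices to prove $\gamma_{p,p}(K)\le C(q)\tau$ for $K:=u(\Delta)$. Let $a=a(p)$ and $b:=a/(102\tau)$. For $f\in K$ and $n\ge-1$ define
$$J_n(f):=\min_{\lambda\in\Delta}\big(\Phi(\lambda)+b^p2^n\|f-u(\lambda)\|^p\big).$$
Let $\lambda^n(f)$ be a minimizer and put $r_n(f):=\|f-u(\lambda^n(f))\|$. Then $-2\le J_n\le0$. Testing $J_{n-1}$ with $\lambda^n(f)$ gives $J_n-J_{n-1}\ge b^p2^{n-1}r_n^p$. Therefore
$$\sum_{n\ge0}2^nr_n(f)^p\le4b^{-p}.\tag{2.3}$$

Fix $n\ge0$ and $A\subset K$ of positive diameter. Put $r:=\sup_Ar_n$, choose $f_0\in A$, and let $\pi:=\lambda^n(f_0)$. For $f\in A$, Lemma 2.3 gives
$$B(\lambda^n(f),\pi)\le b^p2^n\big(\|f_0-u(\lambda^n(f))\|^p+\|f-u(\pi)\|^p\big)\le2^n\sigma/5,$$
where $\sigma:=10b^p(\operatorname{diam}A+r)^p$.

Let $U:=\sigma\sum_iw_i\nu_ig_i$. Its mean under $\mathbb P_{\lambda,\sigma}$ is $u(\lambda)$. Let $\nu'$ be an independent copy of $\nu$. Since $\nu_i-\nu_i'$ is an integer,
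$$\mathbb E|\nu_i-\nu_i'|^q\le\mathbb E|\nu_i-\nu_i'|^2=\frac{2\lambda_i}{\sigma w_i}.$$
Symmetrization and the type inequality give
$$\mathbb E_{\lambda,\sigma}\|U-u(\lambda)\|^q\le\tau^q\sigma^q\sum_iw_i^q\|g_i\|^q\frac{2\lambda_i}{\sigma w_i}\le2\tau^q\sigma^{q-1}.$$
Apply Lemma 2.2 to $\Lambda:=\{\lambda^n(f):f\in A\}$. We obtain
$$e_n(A)\le r+32\tau\sigma^{1/p}\le r+102\tau b(\operatorname{diam}A+r)\le a\operatorname{diam}A+2r.$$
The contraction principle with $s_n=2r_n$, together with (2.3), completes the proof. $\square$

*Proof of Theorem 2.2.* Use the trivial partition of $\mathcal D$ while $2^{2^n}\le N$, and singletons afterwards. This gives
$$\gamma_p(\mathcal D)\le C(p)(\ln N)^{1/p}.\tag{2.4}$$
The first assertion now follows from Theorem 2.1 and Lemma 2.4.

For the second, take an admissible sequence that is nearly optimal for $\gamma_{p,p}(\mathcal A_1(\mathcal D))$. Write down the indices of $V_1(f),V_2(f),\dots$, using $2^n$ digits for $V_n(f)$. For $2^{n+1}-2\le k<2^{n+2}-2$, let $G_k$ be a fixed point of $V_n(f)$. Then
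$$\sum_k\|f-G_k\|^p\le2\sum_n2^n(\operatorname{diam}V_n(f))^p\le C(q)\tau^p\ln N.\qquad\square$$

## 3. The convex hull inequality in $S_q$, $1<q<2$

The Schatten class $S_q$ consists of the compact operators on $\ell_2$ with $\|x\|_q:=(\operatorname{tr}|x|^q)^{1/q}<\infty$.

**Theorem 3.1.** *Let $1<q<2$. For every finite $T\subset S_q$,*
$$\gamma_p(\operatorname{conv}T)\le C(q)\gamma_p(T).$$

The inequality passes to every space that is finitely representable in $S_q$, in particular to $L_q$.

We replace the linear estimator $U$ of Section 2 by one that thresholds eigenvalues. The next lemma shows that the mass of the mean at small and at large eigenvalues contributes little to the error. We write $z_+:=\max(z,0)$ and apply functions to Hermitian matrices by the spectral calculus.

**Lemma 3.1.** *Let $0\le x_i\le I$ be finitely many matrices and let $\nu_i$ be independent Poisson variables. Put $S:=\sum_i\nu_ix_i$ and $M:=\mathbb ES$. Then for $1<s<2$*
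$$\mathbb E\|(S-2)_+-M\|_s^s\le C(s)\operatorname{tr}\min(M^s,M^{s/2}).$$

*Proof.* Let $P$ be the spectral projection of $M$ for $(1,\infty)$. Put $Q:=I-P$ and $S_0:=MP+QSQ$. Then
$$S-S_0=(S-M)P+P(S-M)Q,$$
so $\|S-S_0\|_s\le2\|(S-M)P\|_s$. We have $\mathbb E(S-M)^2=\sum_i(\mathbb E\nu_i)x_i^2\le M$. The function $A\mapsto\operatorname{tr}A^{s/2}$ is concave and increasing on positive matrices. Hence
$$\mathbb E\|(S-M)P\|_s^s=\mathbb E\operatorname{tr}\big(P(S-M)^2P\big)^{s/2}\le\operatorname{tr}(MP)^{s/2}.$$
Davies [D] proved that $\||A|-|A'|\|_s\le C(s)\|A-A'\|_s$ for $1<s<\infty$. Since $z_+=(z+|z|)/2$, it follows that
$$\mathbb E\|(S-2)_+-(S_0-2)_+\|_s^s\le C(s)\operatorname{tr}(MP)^{s/2}.$$

The matrix $S_0$ is block diagonal, so
$$(S_0-2)_+-M=(QSQ-2)_+-\min(M,2).$$
For the last term we use $\min(z,2)^s\le4\min(z^s,z^{s/2})$.

It remains to estimate $(QSQ-2)_+$. Let $y_1,y_2,\dots$ list the matrices $Qx_iQ$, each repeated $\nu_i$ times, and let $R$ be the block row $(y_1^{1/2},y_2^{1/2},\dots)$. Then $QSQ=RR^*$ has the same nonzero eigenvalues as $R^*R$. The diagonal blocks of $R^*R$ are at most $I$. Thus $R^*R\le I+O$, where $O$ is its off-diagonal part. By monotonicity of eigenvalues,
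$$\operatorname{tr}(QSQ-2)_+^s\le\operatorname{tr}(QSQ-1)_+^2\le\operatorname{tr}O^2=\sum_{j\ne l}\operatorname{tr}(y_jy_l).$$
Since $\mathbb E\nu_i(\nu_i-1)=(\mathbb E\nu_i)^2$, the expectation of the right side is $\operatorname{tr}(MQ)^2\le\operatorname{tr}(MQ)^s$. $\square$

Fix $1<q_0<q<q_1<2$, depending only on $q$. The next lemma is a standard estimate from real interpolation.

**Lemma 3.2.** *For finitely many matrices $E_k$, $k\in\mathbb Z$,*
$$\Big\|\sum_k2^kE_k\Big\|_q^q\le C(q)\sum_k2^{kq}\big(\|E_k\|_{q_0}^{q_0}+\|E_k\|_{q_1}^{q_1}\big).$$

*Proof.* Let $n(A,t)$ be the number of singular values of $A$ exceeding $t$. We have $n(A+A',2t)\le n(A,t)+n(A',t)$ and $n(A,t)\le t^{-s}\|A\|_s^s$. Split $A:=\sum_k2^kE_k$ into the terms with $k\le j$ and those with $k>j$. This gives
$$2^{jq}n(A,2^{j+1})\le\Big(\sum_{k\le j}2^{(k-j)(1-q/q_1)}2^{kq/q_1}\|E_k\|_{q_1}\Big)^{q_1}+\Big(\sum_{k>j}2^{(k-j)(1-q/q_0)}2^{kq/q_0}\|E_k\|_{q_0}\Big)^{q_0}.$$
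Both convolution kernels are summable. Sum over $j$, apply Young's inequality, and use $\|A\|_q^q\le C\sum_j2^{jq}n(A,2^{j+1})$. $\square$

*Proof of Theorem 3.1.* A finite-dimensional subspace of $S_q$ embeds with distortion at most $2$ into a space of matrices, by compression. The map $x\mapsto\begin{pmatrix}0&x\\x^*&0\end{pmatrix}$ multiplies norms by $2^{1/q}$. By Lemma 2.1 it therefore suffices to prove $\gamma_p(K)\le C(q)$ for $K=u(\Delta)$, where $\{g_i\}$ is a weighted system of Hermitian matrices. Constants in this proof depend only on $q$.

**The estimator.** Write
$$w_ig_i=\sum_{k\in\mathbb Z}2^k(x_{ik}^+-x_{ik}^-),$$
where $2^kx_{ik}^\pm$ is the part of $\pm w_ig_i$ with eigenvalues in $(2^{k-1},2^k]$. Then $0\le x_{ik}^\pm\le I$ and
$$\sum_{k,\pm}2^{kq}\operatorname{tr}x_{ik}^\pm\le2\|w_ig_i\|_q^q\le2w_i.$$
Put $M_k^\pm(\lambda):=\sum_i\lambda_iw_i^{-1}x_{ik}^\pm$. We obtain
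$$u(\lambda)=\sum_k2^k\big(M_k^+(\lambda)-M_k^-(\lambda)\big),\qquad\sum_{k,\pm}2^{kq}\operatorname{tr}M_k^\pm(\lambda)\le2.\tag{3.1}$$

Given $\sigma>0$, let $S_k^\pm:=\sum_i\nu_ix_{ik}^\pm$ and
$$U:=\sigma\sum_k2^k\big((S_k^+-2)_+-(S_k^--2)_+\big).$$
Under $\mathbb P_{\lambda,\sigma}$ the mean of $S_k^\pm$ is $M_k^\pm(\lambda)/\sigma$. Set
$$\varepsilon:=\min(q_0-1,\,1-q_1/2),\qquad\kappa(z):=\min(z^{1+\varepsilon},z^{1-\varepsilon}).$$
For $s=q_0$ and $s=q_1$ we have $\min(z^s,z^{s/2})\le\kappa(z)$. Lemmas 3.1 and 3.2 yield
$$\mathbb E_{\lambda,\sigma}\|U-u(\lambda)\|_q^q\le C\sigma^q\sum_{k,\pm}2^{kq}\operatorname{tr}\kappa\big(M_k^\pm(\lambda)/\sigma\big).\tag{3.2}$$

**The second penalty.** The function $\psi(z):=z/(1+z^\varepsilon)$ is concave on $[0,\infty)$. Indeed, its derivative is $(1+(1-\varepsilon)y)/(1+y)^2$ with $y=z^\varepsilon$, and this decreases in $y$. Define
$$\Psi(\lambda,\sigma):=\sigma\sum_{k,\pm}2^{kq}\operatorname{tr}\psi\big(M_k^\pm(\lambda)/\sigma\big),\qquad\Psi(\lambda,0):=0.$$
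The function $M\mapsto\operatorname{tr}\psi(M)$ is concave, and hence so is its perspective $(M,\sigma)\mapsto\sigma\operatorname{tr}\psi(M/\sigma)$. Thus $\Psi$ is jointly concave and continuous on $\Delta\times[0,\infty)$. By (3.1), $0\le\Psi\le2$. Also
$$2\psi(z/2)-\psi(z)=\frac{(1-2^{-\varepsilon})z^{1+\varepsilon}}{(1+2^{-\varepsilon}z^\varepsilon)(1+z^\varepsilon)}\ge\frac{1-2^{-\varepsilon}}4\kappa(z).$$
So (3.2) implies
$$\mathbb E_{\lambda,\sigma}\|U-u(\lambda)\|_q^q\le C\sigma^{q-1}\big(\Psi(\lambda,2\sigma)-\Psi(\lambda,\sigma)\big).\tag{3.3}$$

**Telescoping.** Let $b>0$ be chosen below. For $f\in K$ and $n\ge-1$ put
$$J_n(f):=\min_{\lambda\in\Delta,\ \sigma\ge0}\big(\Phi(\lambda)-\Psi(\lambda,\sigma)+2^n\sigma+b2^{n/p}\|f-u(\lambda)\|_q\big).$$
Let $(\lambda^n(f),\sigma_n(f))$ be a minimizer and put $r_n(f):=\|f-u(\lambda^n(f))\|_q$. We have $-4\le J_n\le0$ and
$$J_n-J_{n-1}\ge2^{n-1}\sigma_n+b(1-2^{-1/p})2^{n/p}r_n.$$
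Consequently,
$$\sum_{n\ge0}2^n\sigma_n(f)\le8,\qquad\sum_{n\ge0}2^{n/p}r_n(f)\le C/b.\tag{3.4}$$

**Covering.** Fix $n\ge0$ and $A\subset K$ of positive diameter. Choose $f_0\in A$ and let $\pi:=\lambda^n(f_0)$. By joint concavity of $\Psi$, the function $\lambda\mapsto\min_{\sigma\ge0}(2^n\sigma-\Psi(\lambda,\sigma))$ is convex. Lemma 2.3 therefore applies and gives
$$B(\lambda^n(f),\pi)\le2b2^{n/p}\operatorname{diam}A,\qquad f\in A.$$
The right side is at most $2^n\sigma/5$ for
$$\sigma:=\sup_A\sigma_n+10b2^{-n/q}\operatorname{diam}A.$$

For $f\in A$, the convex function $t\mapsto2^nt-\Psi(\lambda^n(f),t)$ has a minimum at $\sigma_n(f)\le\sigma$. Hence
$$\Psi(\lambda^n(f),2\sigma)-\Psi(\lambda^n(f),\sigma)\le2^n\sigma.$$
By (3.3), Lemma 2.2 applies to $\{\lambda^n(f):f\in A\}$ with $r=C2^{n/q}\sigma$. We get
$$e_n(A)\le C_1b\operatorname{diam}A+C_1\sup_{f\in A}\big(r_n(f)+2^{n/q}\sigma_n(f)\big),$$
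with $C_1$ independent of $b$. Take $b:=a(p)/C_1$. Since $2^{n/p}2^{n/q}=2^n$, the contraction principle with $\beta=1$ and (3.4) complete the proof. $\square$

## 4. The best second index

We first show that Theorems 2.1 and 2.2 cannot be improved under an assumption of smoothness alone. For $2\le r<\infty$, the lattice $\ell_r(\ell_q)$ is $q$-convex and $r$-concave with constants $1$. It is therefore $q$-smooth ([LT], Theorem 1.f.1).

**Theorem 4.1.** *Let $1<q\le2\le r<\infty$. For every integer $L\ge4$, the space $\ell_r(\ell_q)$ contains a dictionary $\mathcal D$ with $4^L$ elements such that*
$$\gamma_{p,\beta}(\mathcal A_1(\mathcal D))\ge cL^{1/\beta-1/r},\qquad\beta\ge1.$$

By (2.4), the inequality $\gamma_{p,\beta}(\operatorname{conv}T)\le C\gamma_p(T)$ fails in this space when $1/\beta>1/p+1/r$. Letting $r$ grow, we see that no $\beta<p$ works for all $q$-smooth spaces. In the same way, no exponent of $\ln N$ smaller than the one in Theorem 2.2 works for all of them. For $q=2$ and $\beta=1$, the failure of the inequality is due to [ZZ].

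**Theorem 4.2.** *Let $2<r<\infty$ and $\beta\ge1$. The inequality*
$$\gamma_{2,\beta}(\operatorname{conv}T)\le C(r,\beta)\gamma_2(T)\qquad\text{for all finite }T\subset S_r$$
*holds if $\beta>2r/(r+2)$ and fails if $\beta<2r/(r+2)$.*

*Proof of Theorem 4.1.* Let $v_0,v_1,\dots$ be the standard basis of $\ell_q$. Let $\mathcal D$ consist of the elements
$$L^{-1/r}\big(\epsilon_nv_{j\bmod2^n}\big)_{n=1}^L,\qquad0\le j<2^L,\quad\epsilon\in\{-1,1\}^L.$$
For independent random signs $\eta_{ni}$ put
$$f:=L^{-1/r}\Big(2^{-n}\sum_{i<2^n}\eta_{ni}v_i\Big)_{n=1}^L.$$
This is the average over $j$ of the elements with $\epsilon_n=\eta_{n,\,j\bmod2^n}$. Thus $f\in\mathcal A_1(\mathcal D)$.

Fix $y\in\ell_r(\ell_q)$, with coordinates $y_{ni}$. By Hoeffding's inequality, with probability at least $1-e^{-2^n/8}$ we have $\eta_{ni}y_{ni}\le0$ for at least a quarter of the indices $i<2^n$. On that event
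$$\|f-y\|\ge\tfrac14L^{-1/r}2^{-n/p}.$$
Let $\mathcal N_l$ be nets as in (2.1). For $4\le n\le L$ we have $2^{2^{n-4}}e^{-2^n/8}<1/2$. So with probability at least $1/2$ the same lower bound holds for $\operatorname{dist}(f,\mathcal N_{n-4})$. Taking the expectation of the sum in (2.1) proves the theorem. $\square$

*Proof of Theorem 4.2.* Block diagonal matrices whose blocks are columns give an isometric copy of $\ell_r(\ell_2)$ in $S_r$. The negative part therefore follows from Theorem 4.1.

For the positive part it suffices, as before, to treat a weighted system of matrices with $p=2$. Take $s>r$ and define $\theta$ by $1/r=(1-\theta)/2+\theta/s$. For $g_i\ne0$ write the polar decomposition as $g_i=\|g_i\|_rU_ih_i$, where $h_i\ge0$ and $\|h_i\|_r=1$. Put
$$g_i(z):=\|g_i\|_rU_ih_i^{\,r(1-z)/2+rz/s},$$
with powers taken on the support of $h_i$. For $g_i=0$ put $g_i(z):=0$. The $S_2$-norm of $g_i(z)$ on the line $\operatorname{Re}z=0$ and its $S_s$-norm on the line $\operatorname{Re}z=1$ both equal $\|g_i\|_r$.

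We use $S_r=[S_2,S_s]_\theta$ and the integral form of the three lines theorem ([BL], Lemma 4.3.2). They provide probability measures $\mu_0,\mu_1$ on these two lines such that
$$\Big\|\sum_ic_ig_i\Big\|_r\le\Big\|\sum_ic_ig_i(\cdot)\Big\|_{X_0}^{1-\theta}\Big\|\sum_ic_ig_i(\cdot)\Big\|_{X_1}^{\theta},\tag{4.1}$$
where $X_0:=L_2(\mu_0;S_2)$ and $X_1:=L_2(\mu_1;S_s)$. The functions $g_i(\cdot)$ form a weighted system in each of these spaces. Let $K_0,K_1$ be the corresponding convex hulls.

The space $X_0$ is a Hilbert space. By (2.2) and a union bound, the canonical Gaussian process on $K_0$ has expected supremum at most an absolute constant. The majorizing measure theorem ([Ta], Theorem 2.10.1) bounds $\gamma_2$ by a constant multiple of this expectation, so $\gamma_2(K_0)\le C$. The space $X_1$ has type $2$, since $S_s$ does [TJ]. Hence $\gamma_{2,2}(K_1)\le C(s)$ by the proof of Theorem 2.1.

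Pull the two admissible sequences back to $\Delta$. Choose a point $\lambda$ in every nonempty intersection of two cells of level $n$. Let $\mathcal N_{n+1}$ consist of the corresponding elements $u(\lambda)$, and put $\mathcal N_0:=\{0\}$. By (4.1), Hölder's inequality and (2.1),
$$\gamma_{2,\beta_s}(u(\Delta))\le C(r,s),\qquad\frac1{\beta_s}:=1-\theta+\frac\theta2.$$
As $s\to\infty$ we have $1/\beta_s\to1/2+1/r$. Since $\gamma_{2,\beta}$ decreases in $\beta$, the proof is complete. $\square$

**Remark.** We do not decide the case $\beta=2r/(r+2)$ in Theorem 4.2. We also do not know whether finite cotype improves the second index in an arbitrary space of type $q$.

## 5. The trigonometric system and circulant matrices

The space $\ell_\infty^M$, $M\ge2$, has type $2$ with constant $C(\ln M)^{1/2}$. Theorem 2.2 thus applies to uniform norms. We prove two consequences.

**Theorem 5.1.** *Let $\mathcal D_N:=\{\pm\cos kx,\pm\sin kx:1\le k\le N\}$, $N\ge2$. In the uniform norm,*
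$$\gamma_{2,\beta}(\mathcal A_1(\mathcal D_N))\asymp(\ln N)^{1/2+1/\beta},\qquad1\le\beta\le2.$$

For the second consequence, fix any $\Omega\subset\mathbb Z_N$ with $|\Omega|=m$. Let $\epsilon\in\{-1,1\}^N$ have independent uniform coordinates. The partial random circulant matrix $H$ is defined by $Hx:=m^{-1/2}(\epsilon*x)|_\Omega$, where $*$ is cyclic convolution.

**Theorem 5.2.** *Let $N\ge2$, $1\le s\le N$ and $0<\delta,\eta<1$. Suppose that*
$$m\ge C\delta^{-2}s\max\{\ln(2s)\ln^2N,\ \ln(2/\eta)\},$$
*where $C$ is a suitable absolute constant. Then, with probability at least $1-\eta$,*
$$\big|\|Hx\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$$
*for all $x\in\mathbb C^N$ with at most $s$ nonzero coordinates.*

The bound in [KMR] has $\ln^2s\ln^2N$ in place of $\ln(2s)\ln^2N$. When the set of rows is itself random, logarithmic factors have been removed by other methods, in [HR] for Fourier matrices and in [HPX] for circulant matrices.

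*Proof of Theorem 5.1.* By Bernstein's inequality, the uniform norm of a trigonometric polynomial of degree $N$ is equivalent to its maximum over $8N$ equally spaced points. Theorem 2.2 gives the upper bound.

For the lower bound we may assume that $N$ is large. Let $L:=\lfloor(\ln N)/10\rfloor$. Take independent uniform points $\theta_{nj}$ of the circle, for $1\le n\le L$ and $1\le j\le4^n$. Define
$$c_k:=\prod_{n,j}(1+2^{-n}\cos k\theta_{nj})\ge0,\qquad F(x):=\frac1N\sum_{k=1}^Nc_k\cos kx.$$
Then
$$\mathbb Ec_k=1,\qquad\mathbb Ec_k^2\le e^{L/2},\qquad\mathbb EF(\theta_{nj})=2^{-n-1}.$$
By orthogonality of cosines, $c_k\cos k\theta_{nj}$ and $c_l\cos l\theta_{nj}$ are uncorrelated unless $l\in\{k,2k,k/2\}$. So the variance of $F(\theta_{nj})$ is at most $3e^{L/2}/N$.

Note that $16^Le^{L/2}/N\to0$. By the inequalities of Markov and Chebyshev, with probability at least $1/2$ the function $f:=F/8$ satisfies
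$$f\in\mathcal A_1(\mathcal D_N),\qquad\|f\|_2^2\le e^{L/2}/N,\qquad f(\theta_{nj})\ge2^{-n-5}\ \text{ for all }n,j.\tag{5.1}$$
Here the circle carries normalized measure.

Let $\mathcal N_l\subset\mathcal A_1(\mathcal D_N)$ be nets as in (2.1). Put $l(n):=2n+\lfloor\log_2(\tfrac14\log_2N)\rfloor$, so that $|\mathcal N_{l(n)}|<N^{4^n/4}$. For $y\in\mathcal N_{l(n)}$ let $E_{n,y}:=\{x:y(x)\ge2^{-n-6}\}$.

Suppose that (5.1) holds and $\|f-y\|_\infty\le2^{-n-7}$. Then $E_{n,y}$ contains all $4^n$ points $\theta_{nj}$. Also $f\ge2^{-n-7}$ on $E_{n,y}$, so this set has measure at most $4^{n+7}e^{L/2}/N\le N^{-1/2}$.

The sets $E_{n,y}$ are not random. The probability that one of them has both these properties is at most
$$\sum_{n\ge1}N^{4^n/4}N^{-4^n/2}\le2/N.$$
Hence some $f\in\mathcal A_1(\mathcal D_N)$ has $\operatorname{dist}(f,\mathcal N_{l(n)})>2^{-n-7}$ for all $n\le L$. For this $f$, each of the $L$ numbers $2^{l(n)/2}\operatorname{dist}(f,\mathcal N_{l(n)})$ is at least $c(\ln N)^{1/2}$. The lower bound follows. $\square$

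*Proof of Theorem 5.2.* Equip $\mathbb C^N$ with the norm $\|\hat x\|_\infty$, where $\hat x$ is the unnormalized discrete Fourier transform. Let $K$ be the set of vectors with at most $s$ nonzero coordinates and $\|x\|_2=1$. Then $K\subset\sqrt{2s}\,\mathcal A_1(\mathcal D)$, where $\mathcal D$ consists of the coordinate vectors multiplied by $\pm1,\pm\mathrm i$. By Theorem 2.2,
$$\gamma_{2,2}(K)\le C\sqrt s\ln N.\tag{5.2}$$

We estimate $\gamma_2(K)$ by (2.1), treating three ranges of $n$.

For $2^n\le\log_2N$ take $\mathcal N_n=\{0\}$. These terms contribute at most $C\sqrt{s\ln N}$.

There are at most $C\ln2s$ indices with $\log_2N<2^n<4s\log_2N$. By (5.2) and the Cauchy–Schwarz inequality, they contribute at most $C\sqrt{s\ln2s}\,\ln N$.

For larger $n$, apply the volume estimate on each of the at most $N^s$ supports. This gives $e_n(K)\le3\sqrt s\,2^{-2^n/(4s)}$, and these terms contribute at most $C\sqrt{s\ln N}$. Thus
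$$\gamma_2(K)\le C\sqrt{s\ln2s}\,\ln N.\tag{5.3}$$

We now follow [KMR]. Consider a family of matrices $V$ with Hilbert–Schmidt norms at most $1$, operator norms at most $d$, and $\gamma_2$-functional in the operator norm at most $\Gamma$. Theorem 3.1 of [KMR] states that for $t>0$ the inequality
$$\sup_V\big|\|V\epsilon\|_2^2-\mathbb E\|V\epsilon\|_2^2\big|\le C(\Gamma^2+\Gamma+d)+t$$
fails with probability at most
$$2\exp\Big(-c\min\Big\{\frac{t^2}{d^2(\Gamma+1)^2},\frac t{d^2}\Big\}\Big).$$

Apply this to $V_xy:=m^{-1/2}(y*x)|_\Omega$, $x\in K$. We have
$$V_x\epsilon=Hx,\qquad\mathbb E\|V_x\epsilon\|_2^2=\|V_x\|_{\mathrm{HS}}^2=1.$$
The map $x\mapsto V_x$ is linear, and $\|V_x\|\le m^{-1/2}\|\hat x\|_\infty$. So we may take $d=\sqrt{s/m}$ and $\Gamma=m^{-1/2}\gamma_2(K)$. The theorem follows from (5.3) with $t=\delta/2$. $\square$
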